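\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exponential convergence of an irreversible sampler for the planar Ising model at all subcritical temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Below the critical temperature, the Glauber dynamics of the zero-field Ising model on $\Z^2$ relaxes to the plus phase no faster than a stretched exponential, because large minus droplets are long lived. We prove that an arbitrarily small irreversible perturbation removes this obstruction at every subcritical temperature. The perturbation is a known nearest-neighbor modification of the flip rates. It keeps the plus phase invariant and does not change the Dirichlet form. For every nonzero strength up to an explicit threshold, the stationary correlations in the plus phase decay exponentially in time, uniformly in space and at an explicit rate. For sufficiently small nonzero strength, the process started from the plus configuration converges exponentially fast, a droplet of radius $R$ is erased in time $O(R)$, and on the $N\times N$ torus the process started from a random ground state approximates the Gibbs measure in time $O(\log N)$. The proofs rest on monotone eigenfunctionals of the generator, which we construct from interfaces.
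\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Monte Carlo sampling, Irreversibility, Glauber dynamics, Ising model, Pure phases, Exponential ergodicity

\section{Introduction}\label{S:Intro}

A standard way to sample a Gibbs measure is to run a reversible Markov process which updates one spin at a time. If $\mL_0$ is its generator, one may add an antisymmetric operator $\mA$ which preserves the measure. Rey-Bellet and Spiliopoulos \cite{RS} showed, for general Markov processes, that $\mL_0+\mA$ performs at least as well as $\mL_0$ with respect to the spectral gap, the asymptotic variance and the large deviations rate function; see \cite{HHS} for earlier work on diffusions. They built perturbations of the Glauber and Metropolis dynamics out of cycles, and asked for concrete situations in which the improvement is strict. De Carlo and Gabrielli \cite{DG} conjectured that cycles which are not confined to a bounded region should speed up lattice dynamics. Comparison results of this kind leave a basic question open. Can a local irreversible perturbation change the \emph{nature} of the convergence of a large interacting system, rather than a constant?

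We study this question for the Ising model on $\Z^2$ in zero field, at inverse temperature $\beta>\beta_c$. In the plus phase a minus droplet of radius $R$ has probability $e^{-O(R)}$, and under a reversible dynamics it is expected to live for a time $R^2$. Huse and Fisher \cite{HF} therefore predicted relaxation at the speed $e^{-\sqrt t}$. Bodineau and Martinelli \cite{BM} proved a lower bound of this form, up to logarithms in the exponent. Upper bounds for all $\beta>\beta_c$ follow from the quasi-polynomial mixing estimate of Lubetzky, Martinelli, Sly and Toninelli \cite{LMST}. Gheissari and Sinclair \cite{GS} showed that on the $N\times N$ torus the dynamics started from a random ground state mixes in time $N^{o(1)}$, and Gheissari and Sly \cite{GSly} recently studied ordering from biased initial states.

Irreversible spin-flip dynamics which preserve the planar Ising measures were discovered by K\"unsch \cite{Ku}, and the nearest-neighbor ones were classified by Godr\`eche \cite{Go}. The perturbation used below belongs to this family. Godr\`eche and Pleimling \cite{GP} found that such dynamics coarsen ballistically at zero temperature. Erasing droplets in linear time is also the mechanism behind Toom's stability theorem \cite{To}, and exponential convergence is known for Toom's automata when the noise is small enough \cite{dMP}. Dai Pra, Scoppola and Scoppola \cite{DSS} proved fast mixing for an irreversible parallel dynamics which approximates the Ising measure, with a temperature that tends to zero as the volume grows. These results are perturbative in the temperature. We know of none which covers the whole ordered phase.

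We prove three results, each for every $\beta>\beta_c$. The first is that an arbitrarily small perturbation makes the stationary correlations decay exponentially in time, at an explicit rate (Theorem \ref{T:corr}). The bound is uniform in space, so it is not an effect of carrying fluctuations away from the observer. The second is that, for sufficiently small nonzero perturbations, the process converges exponentially fast from the plus configuration and erases droplets in linear time (Theorem \ref{T:erode}). Both statements fail for the reversible dynamics. The third is that the same perturbations give a single-spin sampler on the torus which needs $O(N^2\log N)$ updates from a random ground state (Theorem \ref{T:torus}). This order was known for the random-cluster dynamics \cite{BS}, whose updates require connectivity queries.

The main idea is as follows. We weight the Ising measures on a strip with an interface exponentially in the two endpoints of the interface, and sum. The result is a linear functional which is positive on increasing functions and is an exact eigenvector of the dynamics. Its spatial profile is a wave $e^{2\alpha x_1}$ travelling at a speed proportional to $\sinh\alpha/\alpha$. By the FKG inequality, every such wave dominates the correlation function. Waves with different $\alpha$ have different speeds, so in every moving frame one of them decays exponentially.

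Section \ref{S:Model} defines the dynamics and lists the known facts that we use. Section \ref{S:Results} states the results. Section \ref{S:Interface} constructs the eigenfunctionals and proves Theorem \ref{T:corr}. Section \ref{S:Coupling} contains the remaining proofs.

\section{Irreversible perturbation of the Glauber dynamics}\label{S:Model}

Fix $\beta>\beta_c$. The weight of a configuration $\sigma$ of spins $\pm1$ is $\exp(\beta\sum_{x\sim y}\sigma_x\sigma_y)$. We write $\mu^\pm$ for the pure phases on $\Z^2$, $m^*=\mu^+(\sigma_0)>0$ for the magnetization, and $\pi_N$ for the Gibbs measure on the torus $(\Z/N\Z)^2$. The dual inverse temperature is defined by $\tanh\beta^*=e^{-2\beta}$, and
\[
\tau=2(\beta-\beta^*)>0
\]
is the surface tension along a lattice axis.

Let $|x|$ be the maximum norm and $B_r=\{x:|x|\le r\}$. Let $\sigma^x$ be $\sigma$ with the spin at $x$ flipped, and put
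\[
\nabla_xf(\sigma)=f(\sigma^x)-f(\sigma),\qquad \delta_x(f)=\|\nabla_xf\|_\infty,\qquad [f]=\sum_x\delta_x(f).
\]
A function is \emph{local} if it depends on finitely many spins. Covariances without a subscript are taken under $\mu^+$. Positive constants $C,c$ may change from line to line. They depend on $\beta$ and, unless stated otherwise, on the parameter $\eps$ introduced next.

\subsection{The reference process and its perturbation}

With $S_x=\sum_{y\sim x}\sigma_y$, the heat-bath Glauber dynamics has generator
\[
\mL_0=\sum_xc^0_x\nabla_x,\qquad c_x^0(\sigma)=\tfrac12\left(1-\sigma_x\tanh\beta S_x\right).
\]
We consider $\mL=\mL_0+\eps\mA$, where
\[
\mA=\sum_xa_x\nabla_x,\qquad a_x(\sigma)=c_x^0(\sigma)\,\sigma_x\,(\sigma_{x+e_1}-\sigma_{x-e_1}).
\]
Thus the spin at $x$ flips at rate
\[
c_x(\sigma)=c_x^0(\sigma)\big(1+\eps\,\sigma_x(\sigma_{x+e_1}-\sigma_{x-e_1})\big).
\]
We always assume
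\begin{equation}\label{eps}
|\eps|\le\tfrac14e^{-4\beta},
\end{equation}
and denote the semigroup by $T_t$. The rates are positive and are invariant under translations and under the global spin flip.

The product of the Gibbs weight and $a_x$ changes sign when $\sigma_x$ is flipped. Hence, for any Ising measure $\nu$ in which $\sigma_x$ is not frozen,
\begin{equation}\label{anti}
\nu(a_x\nabla_xg)=-2\nu(a_xg).
\end{equation}
If $\sigma_{x+e_1}\ne\sigma_{x-e_1}$, then $S_x=\sigma_{x+e_2}+\sigma_{x-e_2}\in\{0,\pm2\}$. With $\theta=\frac12\tanh2\beta$ we therefore have
\begin{equation}\label{aform}
2a_x=(\sigma_{x+e_1}-\sigma_{x-e_1})\big(\sigma_x-\theta(\sigma_{x+e_2}+\sigma_{x-e_2})\big).
\end{equation}
On the torus these terms cancel in pairs, so $\sum_xa_x=0$. It follows that $\pi_N$ is invariant and that $\mA$ is antisymmetric in $L^2(\pi_N)$. This is an irreversible perturbation in the sense of \cite{RS}. The measures $\mu^\pm$ are invariant too; this is known \cite{Ku} and is recovered after Lemma \ref{L:identity}.

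\subsection{Monotone coupling}

The dynamics is attractive. By symmetry it suffices to check that, when $\sigma_x=-1$, raising a neighboring spin increases $c_x$. This operation multiplies $c_x^0$ by at least
\[
\frac{1+e^{-4\beta}}{1+e^{-8\beta}}\ge1+\tfrac34e^{-4\beta},
\]
where we used $e^{-4\beta}<0.18$. It multiplies the second factor of $c_x$ by at least $1-2|\eps|$. By \eqref{eps} the product of these two numbers exceeds $1$.

We use the usual graphical construction \cite{Li}. Every site carries a Poisson clock of rate $2$, and every ring has an independent uniform mark $U\in[0,1]$. At a ring at $x$ the spin is set to $+1$ if $U\le P_x(\sigma)$, and to $-1$ otherwise. Here $P_x=c_x/2$ if $\sigma_x=-1$, and $P_x=1-c_x/2$ if $\sigma_x=+1$. The function $P_x$ is increasing. So processes driven by the same clocks and marks stay ordered, and $T_t$ preserves increasing functions.

A \emph{chain} of length $n$ from $x_0$ to $x_n$ is a nearest-neighbor path $x_0,\dots,x_n$ such that the clocks at $x_1,\dots,x_n$ ring in this order. The spin at $x$ is determined by the initial spins and the rings at those sites from which a chain leads to $x$. During a time interval of length $t$,
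\begin{equation}\label{speed}
\PP(\text{a chain of length $n$ ends at $x$})\le\frac{(8t)^n}{n!},\qquad\text{which is at most $e^{-n}$ if $n\ge60t$.}
\end{equation}
In particular $[T_t\sigma_0]\le C(1+t)^2$ with an absolute constant $C$.

Let $X_t$ be the stationary process with law $\mu^+$. Let $Y_t$ be the process started from the plus configuration and driven by the same clocks and marks. Then $X_t\le Y_t$. We put
\[
d(t)=\PP\big(X_t(0)\ne Y_t(0)\big)=\tfrac12\big(\EE\,Y_t(0)-m^*\big).
\]
This function is nonincreasing. We write $d_0$ for $d$ in the case $\eps=0$.

\subsection{Known results}

We use the FKG inequality and the monotonicity of Ising measures in the boundary condition \cite{FV}. For $f^\uparrow=\frac12\sum_x\delta_x(f)\sigma_x$, both functions $f^\uparrow\pm f$ are increasing. This gives the following form of Newman's inequality \cite{Ne}, valid for continuous $f,g$ with $[f],[g]<\infty$:
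\begin{equation}\label{newman}
|\Cov(f,T_tg)|\le\Cov(f^\uparrow,T_tg^\uparrow)\le\tfrac14[f]\,[g]\sup_z\Cov(\sigma_0,T_t\sigma_z).
\end{equation}
We also need four published facts, all valid for every $\beta>\beta_c$.

\begin{enumerate}
\item[(F1)] Consider a rectangle with a boundary condition which changes sign at exactly two dual vertices $p^*,q^*$. The ratio of its partition function to the one with plus boundary condition is $\langle\sigma_{p^*}\sigma_{q^*}\rangle^*$. Here $\langle\cdot\rangle^*$ is the Ising model on the dual rectangle, at $\beta^*$ and with free boundary condition. The interface joining $p^*$ to $q^*$ visits a dual vertex $w$ with probability at most
\[
\langle\sigma_{p^*}\sigma_w\rangle^*\,\langle\sigma_w\sigma_{q^*}\rangle^*\big/\langle\sigma_{p^*}\sigma_{q^*}\rangle^*,
\]
see \cite{PV}. Moreover $\langle\sigma_w\sigma_{w'}\rangle^*\le e^{-\tau|w_1-w_1'|}$, by Griffiths' inequalities and the exact value of the correlation length \cite{MW}.

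\item[(F2)] In the random-cluster representation on $B_n$, with any boundary condition, a dual-open path joins the center to the boundary with probability at most $Ce^{-cn}$; see \cite{DRT} and use duality. A standard consequence is that the magnetization at the center of $B_n$ with plus boundary condition is at most $m^*+Ce^{-cn}$.

\item[(F3)] The heat-bath dynamics in $B_n$ with plus boundary condition has mixing time at most $n^{C\log n}$ \cite{LMST}.

\item[(F4)] Two copies of the heat-bath dynamics, started from independent samples of $\mu^+$ and driven by the same clocks and marks, differ at the origin at time $t$ with probability at least $\exp(-\sqrt t\,(\log t)^C)$ for large $t$ \cite{BM}.
\end{enumerate}

By monotonicity, $Y_t$ lies below the process in $B_n$ with plus boundary condition. Taking $n=\lceil(\log t)^2\rceil$ in (F2) and (F3) gives
\begin{equation}\label{superpoly}
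d_0(t)=O(t^{-k})\qquad\text{for every }k.
\end{equation}
The two copies in (F4) both lie below $Y_t$, so
\begin{equation}\label{slow}
2d_0(t)\ge\exp\big(-\sqrt t\,(\log t)^C\big)\qquad\text{for large }t.
\end{equation}

\section{Improvement of convergence properties in the ordered phase}\label{S:Results}

Put
\[
v=\frac{2\eps}{\cosh2\beta},\qquad
\gamma=\frac{2|v|}{3}\Big(\sinh\tau-2\sinh\frac\tau2\Big)\ \ge\ \frac{|\eps|\,\tau^3}{6\cosh2\beta}.
\]

\begin{theorem}{\bf [Decay of correlations].}\label{T:corr}
Let $\beta>\beta_c$ and $0<|\eps|\le\frac14e^{-4\beta}$. For all $z\in\Z^2$ and $t\ge0$,
\begin{equation}\label{main}
0\le\Cov(\sigma_0,T_t\sigma_z)\le\exp\Big(-2\max_{0\le\alpha\le\tau}|\alpha z_1-vt\sinh\alpha|\Big)\le e^{-\gamma t}.
\end{equation}
Consequently $|\Cov(f,T_tg)|\le\frac14[f]\,[g]\,e^{-\gamma t}$ for all local $f$ and $g$.
\end{theorem}

At $t=0$ the bound is $e^{-2\tau|z_1|}$, which has the known exponential rate of the truncated two-point function along an axis \cite{MW}. As $\beta\downarrow\beta_c$ with $\eps$ fixed, $1/\gamma$ grows only as the cube of the correlation length. The theorem does not assert a spectral gap in $L^2(\mu^+)$, since the prefactor involves $[f]$ and $[g]$.

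A sampler has to start from a configuration that one can write down. The next two results deal with this situation.

\begin{theorem}{\bf [Convergence and erosion of droplets].}\label{T:erode}
For every $\beta>\beta_c$ there is $\eps_0>0$ with the following property. If $0<|\eps|\le\eps_0$, there are $C,c>0$ such that
\[
|T_tg(\sigma)-\mu^+(g)|\le C\,[g]\,e^{CR-ct}
\]
for all $R,t\ge0$, all local $g$, and all configurations $\sigma$ equal to $+1$ outside $B_R$.
\end{theorem}

So the plus configuration relaxes exponentially fast, and whatever is placed in $B_R$ is forgotten after a time of order $R$.

\begin{theorem}{\bf [Sampling on the torus].}\label{T:torus}
Let $\beta>\beta_c$ and $0<|\eps|\le\eps_0$. Start the process on the $N\times N$ torus from the plus or the minus configuration, each with probability $\frac12$, and let $\lambda_t$ be its law at time $t$. There are $C,c>0$, independent of $N$ and $t$, such that
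\[
\|\lambda_t-\pi_N\|_{TV}\le CN^2e^{-ct}+Ce^{-cN}.
\]
\end{theorem}

A time $O(\log N)$ thus suffices, which is the order of the time needed for every clock to ring once. The hypothesis $\eps\ne0$ cannot be dropped from Theorems \ref{T:corr} and \ref{T:erode}.

\begin{proposition}{\bf [The reversible case].}\label{P:rev}
Let $\beta>\beta_c$ and $\eps=0$. Then neither $d_0(t)$ nor $\sup_z\Cov(\sigma_0,T_t\sigma_z)$ is bounded by a function of the form $Ce^{-ct}$.
\end{proposition}

The first assertion is \eqref{slow}, due to \cite{BM}. We deduce the second from it in Section \ref{S:Coupling}.

\section{Interface analysis of the irreversible perturbation}\label{S:Interface}

Theorem \ref{T:corr} follows from the existence of the following functionals. They do not depend on $\eps$.

\begin{proposition}{\bf [Monotone eigenfunctionals].}\label{P:eigen}
Let $0<\alpha<\tau$ and $z\in\Z^2$. There is a linear functional $\phi$ on local functions such that
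\begin{enumerate}
\item[(i)] $\phi(\mL g)=-2v\sinh\alpha\;\phi(g)$ for all local $g$;
\item[(ii)] $\phi(\sigma_z)=e^{2\alpha z_1}$;
\item[(iii)] $\Cov(\sigma_0,g)\le\phi(g)$ for all increasing local $g$;
\item[(iv)] $|\phi(g)|\le C^{n+1}\|g\|_\infty$ if $g$ depends only on the spins in $B_n$.
\end{enumerate}
\end{proposition}

We construct $\phi$ in a horizontal strip $\Z\times I$, where $I$ is a finite interval, and then let the strip grow. Denote by $u_j$ and $u'_j$ the spins in the lowest and the highest row of the strip. Denote by $\xi_j$ and $\xi_j'$ the boundary spins just below and just above them.

Let $\nu$ be the Gibbs measure on the strip with plus boundary condition. For $p,q\in\Z$, let $\nu_{p,q}$ be the Gibbs measure with
\[
\xi_j=+1\iff j\le p,\qquad\qquad \xi_j'=+1\iff j\le q.
\]
These measures are unique, by the Perron--Frobenius theorem for the column transfer matrix. For the same reason, under $\nu_{p,q}$ the spins far to the left or far to the right are asymptotically independent of any fixed local function. Their laws converge to $\nu$ on the left and to the spin flip of $\nu$ on the right.

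Cut the strip to a long rectangle, with plus spins on its left side and minus spins on its right side. Let $Z_{p,q}>0$ be the limit, as the length grows, of the ratio of partition functions in (F1). By Griffiths' inequalities this limit exists and is the two-point function of the dual strip. Hence $Z_{p,q}$ depends only on $|p-q|$. Put
\[
F_{p,q}(g)=Z_{p,q}\,\nu_{p,q}(g),\qquad D_{p,q}(g)=Z_{p,q}\big(\nu(g)-\nu_{p,q}(g)\big).
\]

The first lemma says that $\mA$ acts on these measures by moving the endpoints of the interface. It reflects the free-fermion structure of the model, but its proof is elementary.

\begin{lemma}{\bf [Motion of the endpoints].}\label{L:identity}
Let $g$ be a local function of the spins in the strip, not involving the lowest and the highest row. Then $\nu(\mL g)=0$ and
\begin{equation}\label{identity}
D_{p,q}(\mL g)=\frac v2\big(D_{p+1,q}-D_{p-1,q}+D_{p,q+1}-D_{p,q-1}\big)(g).
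\end{equation}
\end{lemma}

\begin{proof}
By detailed balance, $\nu(\mL_0g)=\nu_{p,q}(\mL_0g)=0$. To treat $\mA$, define
\[
J_j=\sum_{y\in I}\sigma_{(j,y)}\sigma_{(j+1,y)}
-\theta\sum_{y,\,y+1\in I}\big(\sigma_{(j,y)}\sigma_{(j+1,y+1)}+\sigma_{(j+1,y)}\sigma_{(j,y+1)}\big).
\]
Summing \eqref{aform} over one column gives
\[
\sum_{y\in I}2a_{(j,y)}=J_j-J_{j-1}-\theta\xi_j(u_{j+1}-u_{j-1})-\theta\xi'_j(u'_{j+1}-u'_{j-1}).
\]
Take the boundary condition of $\nu_{p,q}$ and sum over $-M<j\le M$, with $M$ large. The sums telescope, except where $\xi$ or $\xi'$ changes sign, and we get
\[
\sum_{-M<j\le M}\ \sum_{y\in I}2a_{(j,y)}=-2\theta\,(u_p+u_{p+1}+u'_q+u'_{q+1})+K_M-K_{-M},
\]
where
\[
K_j=J_j-\theta\xi_j(u_j+u_{j+1})-\theta\xi'_j(u'_j+u'_{j+1}).
\]
The function $K_j$ is unchanged when all spins are flipped, boundary spins included. So $\nu_{p,q}(gK_M)$ and $\nu_{p,q}(gK_{-M})$ have the same limit as $M\to\infty$. By \eqref{anti},
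\begin{equation}\label{flux}
F_{p,q}(\mA g)=\tanh2\beta\;F_{p,q}\big(g\,(u_p+u_{p+1}+u'_q+u'_{q+1})\big).
\end{equation}
The same computation with the plus boundary condition gives $\nu(\mA g)=0$.

Moving $p$ by one step changes a single boundary spin. Therefore
\[
F_{p+1,q}(g)=F_{p,q}\big(g\,e^{2\beta u_{p+1}}\big),\qquad F_{p-1,q}(g)=F_{p,q}\big(g\,e^{-2\beta u_p}\big).
\]
Now $e^{2\beta u_{p+1}}-e^{-2\beta u_p}=\sinh2\beta\,(u_p+u_{p+1})$, and the same identities hold for $q$. So \eqref{flux} becomes
\[
F_{p,q}(\mL g)=\frac{\eps}{\cosh2\beta}\big(F_{p+1,q}-F_{p-1,q}+F_{p,q+1}-F_{p,q-1}\big)(g).
\]
Finally, $Z_{p+1,q}-Z_{p-1,q}+Z_{p,q+1}-Z_{p,q-1}=0$, because $Z_{p,q}$ depends only on $p-q$. Together with $\nu(\mL g)=0$, this proves \eqref{identity}.
\end{proof}

As $I\uparrow\Z$ the measure $\nu$ converges to $\mu^+$. Hence $\mu^+(\mL g)=0$ for all local $g$, and $\mu^+$ is invariant.

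\begin{lemma}{\bf [Comparison with the plus boundary condition].}\label{L:compare}
Let $x$ be a site of the strip and $g$ a local function of the spins in the strip.
\begin{enumerate}
\item[(a)] If $g$ is increasing, then $D_{p,q}(g)\ge\Cov_\nu(g,\sigma_x)\,D_{p,q}(\sigma_x)\ge0$.
\item[(b)] $|D_{p,q}(g)|\le\frac12\sum_y\delta_y(g)\,D_{p,q}(\sigma_y)$.
\item[(c)] $D_{p,q}(\sigma_x)\le2\sum_{j<x_1}e^{-\tau|p-j|-\tau|q-j|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G(s)=\nu(g\mid\sigma_x=s)$ for $s=\pm1$. This is an affine function of $s$, with slope
\[
\Cov_\nu(g,\sigma_x)/\Var_\nu(\sigma_x)\ge\Cov_\nu(g,\sigma_x)\ge0.
\]
Monotonicity in the boundary condition gives $\nu_{p,q}(g\mid\sigma_x=s)\le G(s)$ and $\nu_{p,q}(\sigma_x)\le\nu(\sigma_x)$. Hence
\[
\nu(g)-\nu_{p,q}(g)\ge\nu(G(\sigma_x))-\nu_{p,q}(G(\sigma_x))\ge\Cov_\nu(g,\sigma_x)\big(\nu(\sigma_x)-\nu_{p,q}(\sigma_x)\big).
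\]

(b) Apply (a) to the increasing functions $g^\uparrow\pm g$.

(c) Work in a long rectangle and condition on the interface. Suppose that it crosses no edge of the horizontal half-line to the left of $x$. Then $x$ lies on the plus side of the interface. The spins on that side follow the Ising law of a smaller domain with plus boundary condition. So the conditional mean of $\sigma_x$ is at least its mean in the rectangle with plus boundary condition.

The difference of the two unconditional means is thus at most twice the probability that the interface crosses the half-line. In that event the interface visits a dual vertex $(j+\frac12,x_2+\frac12)$ with $j<x_1$. Apply (F1) to each of these vertices and let the length of the rectangle tend to infinity.
\end{proof}

We now prove the proposition and the theorem.

\begin{proof}[Proof of Proposition \ref{P:eigen}]
Choose $I$ symmetric about $z_2/2$ and containing $0$, and define
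\[
\Phi(g)=\sum_{p,q\in\Z}e^{\alpha(p+q)}D_{p,q}(g).
\]
Since $0<\alpha<\tau$, Lemma \ref{L:compare}(c) gives
\[
\Phi(\sigma_x)\le2\sum_{j<x_1}e^{2\alpha j}\Big(\sum_{k\in\Z}e^{\alpha k-\tau|k|}\Big)^2<\infty.
\]
By Lemma \ref{L:compare}(b) the series converges absolutely for every local $g$. All terms of $\Phi(\sigma_x)$ are nonnegative. Some are positive, because $\nu_{p,q}(\sigma_x)\to-\nu(\sigma_x)<0$ as $p,q\to-\infty$. So $\Phi(\sigma_x)>0$.

Multiply \eqref{identity} by $e^{\alpha(p+q)}$ and sum. For $g$ as in Lemma \ref{L:identity} we obtain
\begin{equation}\label{Phi1}
\Phi(\mL g)=v\,(e^{-\alpha}-e^{\alpha})\,\Phi(g)=-2v\sinh\alpha\;\Phi(g).
\end{equation}
Horizontal translation gives $D_{p,q}(\sigma_{x+e_1})=D_{p-1,q-1}(\sigma_x)$, and so $\Phi(\sigma_{x+e_1})=e^{2\alpha}\Phi(\sigma_x)$. Reflection in the middle line of the strip exchanges $p$ and $q$, and so $\Phi(\sigma_{(0,z_2)})=\Phi(\sigma_0)$. Therefore
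\begin{equation}\label{Phi2}
\Phi(\sigma_z)=e^{2\alpha z_1}\Phi(\sigma_0).
\end{equation}
By Lemma \ref{L:compare}(a), for increasing $g$,
\begin{equation}\label{Phi3}
\Phi(g)\ge\Cov_\nu(g,\sigma_x)\,\Phi(\sigma_x).
\end{equation}

Let $x,y$ be neighbors in the strip. By the FKG inequality, $\Cov_\nu(\sigma_x,\sigma_y)$ is at least the mean of the conditional covariance given all other spins. This is bounded below by a positive constant depending only on $\beta$. Apply \eqref{Phi3} along a path from $0$ to $x$. We get $\Phi(\sigma_x)\le C^{|x|}\Phi(\sigma_0)$, with $C$ independent of $I$. By Lemma \ref{L:compare}(b), the normalized functional $\Phi/\Phi(\sigma_0)$ satisfies (iv) whenever $B_n$ lies in the strip, with a constant independent of $I$.

Let $I\uparrow\Z$. The functions of the spins in $B_n$ form a finite-dimensional space. So a diagonal subsequence of $\Phi/\Phi(\sigma_0)$ converges on all local functions. The limit $\phi$ satisfies (iv). Since $\nu\to\mu^+$, properties (i), (ii) and (iii) follow from \eqref{Phi1}, \eqref{Phi2} and \eqref{Phi3} with $x=0$.
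\end{proof}

\begin{proof}[Proof of Theorem \ref{T:corr}]
The lower bound in \eqref{main} is the FKG inequality. For the upper bound, fix $z$, $t$ and $0<\alpha<\tau$, and take $\phi$ from Proposition \ref{P:eigen}. For $n>|z|$, let $\mL^n=\sum_{x\in B_n}c_x\nabla_x$ and $g_s^n=e^{s\mL^n}\sigma_z$. This function is increasing and depends only on the spins in $B_{n+1}$. By (i),
\[
\frac{d}{ds}\phi(g^n_s)=-2v\sinh\alpha\;\phi(g_s^n)-\phi\Big(\sum_{x\in B_{n+1}\setminus B_n}c_x\nabla_xg^n_s\Big).
\]
For $x\notin B_n$ and $s\le t$, \eqref{speed} gives $\delta_x(g_s^n)\le2(8t)^{m}/m!$ with $m=n-|z|$. By (iv), the last term above is at most $C^n(8t)^m/m!$ in absolute value. This tends to $0$ as $n\to\infty$. Using (ii) we conclude that
\[
\lim_{n\to\infty}\phi(g^n_t)=e^{2(\alpha z_1-vt\sinh\alpha)}.
\]
Also $g_t^n\to T_t\sigma_z$ uniformly, so (iii) yields
\[
\Cov(\sigma_0,T_t\sigma_z)\le e^{2h(\alpha)},\qquad h(\alpha)=\alpha z_1-vt\sinh\alpha.
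\]
The reflection $x_1\mapsto-x_1$ preserves $\mu^+$ and changes the signs of $z_1$ and $\eps$. Hence the same bound holds with $-h(\alpha)$ in place of $h(\alpha)$. By continuity both bounds extend to $0\le\alpha\le\tau$. This is the middle inequality in \eqref{main}.

The combination
\[
h(\tau)-2h(\tau/2)=-vt\,\big(\sinh\tau-2\sinh(\tau/2)\big)
\]
does not depend on $z$. One of $|h(\tau)|$ and $|h(\tau/2)|$ is therefore at least $\gamma t/2$, which completes the proof of \eqref{main}. The bound for local functions follows from \eqref{newman}.
\end{proof}

\section{Coupling analysis of the convergence from a fixed configuration}\label{S:Coupling}

The plus configuration is very atypical under $\mu^+$, so Theorem \ref{T:corr} does not bound $d(t)$ directly. We use a doubling argument, modeled on the one that Holley \cite{Ho} and Aizenman and Holley \cite{AH} devised for the uniqueness regime. In that regime one compares the plus and the minus configurations. Here the decay of correlations replaces the comparison with the minus configuration.

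\begin{lemma}{\bf [Doubling].}\label{L:double}
Assume \eqref{eps}, with $\eps=0$ allowed, and let $\kappa(t)=\sup_z\Cov(\sigma_0,T_t\sigma_z)$. There is an absolute constant $A\ge1$ such that $w(t)=4At^2d(t)$ satisfies
\[
w(2t)\le w(t)^2+r(t),\qquad r(t)=16A^2t^3\big(\sqrt{\kappa(t)}+e^{-t}\big),\qquad t\ge1.
\]
Suppose that for some $t_0\ge1$
\begin{equation}\label{start}
w(t_0)\le\tfrac18\qquad\text{and}\qquad r(t)\le\tfrac14\,4^{-2t/t_0}\quad\text{for all }t\ge t_0.
\end{equation}
Then $d(t)\le2^{-t/t_0}$ for all $t\ge t_0$.
\end{lemma}

The second lemma provides the starting point of this recursion.

\begin{lemma}{\bf [Initial estimate].}\label{L:initial}
As $\eps\to0$ with $\beta$ fixed, $d(|\eps|^{-1/6})=O(\eps^6)$.
\end{lemma}

We first prove the two lemmas, and then Theorem \ref{T:erode}, Theorem \ref{T:torus} and Proposition \ref{P:rev}.

\begin{proof}[Proof of Lemma \ref{L:double}]
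Let $n=\lceil60t\rceil$. Let $E$ be the event that $X_t$ and $Y_t$ differ somewhere in $B_n$, so that $\PP(E)\le|B_n|\,d(t)$. Let $Y'$ be the process restarted from the plus configuration at time $t$. Then $X_{2t}\le Y_{2t}\le Y'_{2t}$.

If $X_{2t}(0)\ne Y_{2t}(0)$, then $X_{2t}(0)\ne Y'_{2t}(0)$. Moreover, either $E$ occurs or a chain of length $n$ ends at the origin during $[t,2t]$. Given the past up to time $t$, the event $X_{2t}(0)\ne Y'_{2t}(0)$ has probability $g(X_t)$, where
\[
g=\tfrac12\big(\EE\,Y_t(0)-T_t\sigma_0\big).
\]
We have $\mu^+(g)=d(t)$. Applying \eqref{newman} with $f=T_t\sigma_0$ gives $\Var(g)\le Ct^2\kappa(t)$, with $C$ absolute. Hence
\[
d(2t)\le\EE\big[\1_E\,g(X_t)\big]+e^{-n}\le\PP(E)\,d(t)+\sqrt{\Var(g)}+e^{-n}
\le At^2d(t)^2+At\big(\sqrt{\kappa(t)}+e^{-t}\big).
\]
Multiplying by $16At^2$ proves the recursion.

Under \eqref{start}, induction on $k$ gives $w(2^kt_0)\le\frac12\,4^{-2^k}$ for all $k\ge0$. Since $d\le w$ and $d$ is nonincreasing, the last claim follows by choosing $k$ with $2^kt_0\le t<2^{k+1}t_0$.
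\end{proof}

\begin{proof}[Proof of Lemma \ref{L:initial}]
In this proof the constants do not depend on $\eps$. Put $t=|\eps|^{-1/6}$ and $n=\lceil60t\rceil$. The thresholds $P_x$ of the perturbed and the unperturbed dynamics differ by at most $|\eps|$. Call a ring \emph{exceptional} if its mark is within $|\eps|$ of one of the finitely many values of the unperturbed threshold. At every other ring the two dynamics apply the same update rule.

Divide $[0,t]$ into twelve intervals $I_1,\dots,I_{12}$ of equal length, and define the following events.
\begin{itemize}
\item $G_i$: no exceptional ring occurs in $B_{2n}$ during $I_i$. These events are independent, and $\PP(G_i^c)\le C|\eps|t^3=C|\eps|^{1/2}$.
\item $H_i$: two \emph{unperturbed} processes, started at the beginning of $I_i$ from the plus configuration and from the current value of $X$, agree on $B_n$ at the end of $I_i$. The current value of $X$ has law $\mu^+$ and is independent of the later rings. So $\PP(H_i^c)\le|B_n|\,d_0(t/12)$.
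\item $H$: no chain of length $n$ ends in $B_n$ during $[0,t]$. By \eqref{speed}, $\PP(H^c)\le|B_n|e^{-n}$.
\end{itemize}

Suppose that $H\cap G_i\cap H_i$ occurs for some $i$. At the end of $I_i$, the two unperturbed processes in the definition of $H_i$ coincide on $B_n$ with their perturbed counterparts. These counterparts are $X$ and a process which lies above $Y$. Hence $X$ and $Y$ agree on $B_n$ at that time, and on $H$ this implies $X_t(0)=Y_t(0)$. Therefore
\[
d(t)\le\big(C|\eps|^{1/2}\big)^{12}+12\,|B_n|\,d_0(t/12)+|B_n|e^{-n}.
\]
By \eqref{superpoly} the right side is $O(\eps^6)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:erode}]
\emph{The plus configuration.} Take $t_0=\eps^{-2}$. By Lemma \ref{L:initial} and the monotonicity of $d$, we have $w(t_0)=O(\eps^2)$. By Theorem \ref{T:corr}, $\kappa(t)\le e^{-\gamma t}$, and $\gamma$ is a constant multiple of $|\eps|$. Thus $\gamma t_0$ grows like $1/|\eps|$, and \eqref{start} holds once $|\eps|$ is small enough. This defines $\eps_0$, which we take to satisfy \eqref{eps}. Lemma \ref{L:double} gives
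\begin{equation}\label{dexp}
d(t)\le Ce^{-ct}.
\end{equation}

\emph{A droplet.} Let $\sigma$ be equal to $+1$ outside $B_R$, and let $W_t$ be the process started from $\sigma$. Fix a small $c_1\in(0,1)$, to be chosen below. If $t\le1$ or $R>c_1t$, the asserted bound is trivial for large $C$. Otherwise we may enlarge $R$ to $\lceil c_1t\rceil$.

Let $Q$ be the event that all spins at distance $3R+1$ from the origin equal $-1$. Then $\mu^+(Q)\ge e^{-CR}$ and $[\1_Q]\le CR$. Let $V_t$ be the process with initial law $\mu^+(\,\cdot\mid Q)$. By Theorem \ref{T:corr}, for all $x$,
\begin{equation}\label{wall}
m^*-\EE\,V_t(x)=-\frac{\Cov(\1_Q,T_t\sigma_x)}{\mu^+(Q)}\le Ce^{CR-\gamma t}\le Ce^{-\gamma t/2},
\end{equation}
provided that $c_1$ is small enough.

We claim that at time $s=R/60$ we have $V_s\le W_s$ everywhere, except with probability $Ce^{-cR}$.

If $x\notin B_{2R}$, then $V_s(x)>W_s(x)$ requires a chain from $B_R$ to $x$. By \eqref{speed} the sum of these probabilities is at most $Ce^{-cR}$.

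Now let $x\in B_{2R}$. In $B_{3R}$ the configuration $V_0$ has the Ising law with minus boundary condition. So we can couple it with a stationary process $X^-$ of law $\mu^-$ in such a way that $V_0\le X_0^-$ on $B_{3R}$. By \eqref{speed}, $V_s(x)\le X_s^-(x)$ except with probability $e^{-R}$. Let $Y^-$ be the process started from the minus configuration. By spin-flip symmetry, $X_s^-(x)=Y^-_s(x)\le W_s(x)$ except with probability $d(s)$. Summing over $x\in B_{2R}$ and using \eqref{dexp} proves the claim.

The order persists after time $s$. So \eqref{wall} gives $\EE\,W_t(x)\ge m^*-Ce^{-ct}$, uniformly in $x$. Both $W_t$ and $X_t$ lie below $Y_t$, and $\EE\,Y_t(x)=m^*+2d(t)$. It follows that $\PP(W_t(x)\ne X_t(x))\le Ce^{-ct}$. Finally,
\[
|T_tg(\sigma)-\mu^+(g)|\le\sum_x\delta_x(g)\,\PP\big(W_t(x)\ne X_t(x)\big)\le C[g]e^{-ct}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:torus}]
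As in \cite{GS}, we split $\pi_N$ into two phases. We may assume that $N$ is large, and we put $n=\lfloor N/20\rfloor$. Consider all translates of the rectangles $[0,4n]\times[0,n]$ and $[0,n]\times[0,4n]$. Let $\Omega^\pm$ be the event that each of them is crossed in the long direction by a path of $\pm$ spins. These two events are disjoint.

By (F2), except with probability $Ce^{-cN}$, each rectangle has a long open crossing in the random-cluster representation. These crossings then belong to a single cluster, which carries a single spin value. Thus $\pi_N(\Omega^+\cup\Omega^-)\ge1-Ce^{-cN}$. The measures $\pi^\pm=\pi_N(\,\cdot\mid\Omega^\pm)$ are translation invariant and satisfy
\begin{equation}\label{split}
\big\|\tfrac12(\pi^++\pi^-)-\pi_N\big\|_{TV}\le Ce^{-cN}.
\end{equation}

Let $\Gamma$ be the event that a circuit of plus spins in $B_{2n}\setminus B_{n-1}$ surrounds the origin. Four plus crossings form such a circuit. A minus crossing of a rectangle whose left side lies in $B_{n-1}$ excludes it. So $\Omega^+\subset\Gamma\subset(\Omega^-)^c$, and $\pi^+$ is within $Ce^{-cN}$ of $\pi_N(\,\cdot\mid\Gamma)$ in total variation. Conditioning on the outermost circuit, we obtain
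\begin{equation}\label{phase}
\pi^+(g)\ge\mu^+(g)-Ce^{-cN}
\end{equation}
for every increasing function $g$ of the spins in $B_{n-1}$ with $|g|\le1$.

Let $t\le(n-2)/60$, and denote the semigroup on the torus by $T^N_t$. By \eqref{speed}, both $T_t\sigma_0$ and $T_t^N\sigma_0$ are uniformly within $Ce^{-cN}$ of $e^{t\mL^{n-2}}\sigma_0$. This last function is admissible in \eqref{phase}. Writing $+$ for the plus configuration, we get
\[
T^N_t\sigma_0(+)-\pi^+(T_t^N\sigma_0)\le2d(t)+Ce^{-cN}.
\]
By the monotone coupling and a union bound over the sites, the laws at time $t$ of the processes started from $+$ and from $\pi^+$ are within $N^2(d(t)+Ce^{-cN})$ in total variation. The same holds for the minus configuration and $\pi^-$.

Together with \eqref{split}, \eqref{dexp} and the invariance of $\pi_N$, this proves the theorem for $t\le(n-2)/60$. It extends to larger $t$ because $\|\lambda_t-\pi_N\|_{TV}$ is nonincreasing.
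\end{proof}

\begin{proof}[Proof of Proposition \ref{P:rev}]
By \eqref{slow}, $d_0$ does not decay exponentially. Suppose that $\kappa(t)\le Ce^{-ct}$ for $\eps=0$. By \eqref{superpoly}, condition \eqref{start} then holds for all large $t_0$. Lemma \ref{L:double} shows that $d_0$ decays exponentially, a contradiction.
\end{proof}

\section{Conclusions}\label{S:Conclusions}

For the planar Ising model in zero field, an irreversible perturbation of the kind considered in \cite{RS} changes the nature of the convergence throughout the ordered phase. The reversible dynamics relaxes to the plus phase no faster than a stretched exponential, and every sufficiently small nonzero multiple of $\mA$ restores exponential convergence. The Dirichlet form is the same in both cases, so the gain cannot be seen by comparing Dirichlet forms. It comes from the dispersion relation $v\sinh\alpha$ in Proposition \ref{P:eigen}, which is not linear in $\alpha$.

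Several questions remain. Theorems \ref{T:erode} and \ref{T:torus} require $|\eps|\le\eps_0(\beta)$, a restriction which enters only through the initial condition \eqref{start}. We expect them to hold in the whole range \eqref{eps}. Theorem \ref{T:torus} concerns a random ground state and not the worst initial state: the perturbation does not change the stationary flow across any cut, so the bottleneck between the two phases remains. We do not know the exact rate of decay, nor what can be gained at $\beta=\beta_c$, where $\gamma$ vanishes. Finally, Lemma \ref{L:identity} uses the special structure of the planar model, and it would be interesting to know which other Gibbs measures admit such an identity.

\end{document}
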